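\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbf{K}}
\newcommand{\Kde}{\mathbf{KDe}}
\newcommand{\Kdeab}{\mathbf{KDe}_{a,b}}
\newcommand{\SV}{\mathbf{S5}}
\newcommand{\QL}{\mathbf{Q}L+\mathbf{BF}}
\newcommand{\CD}{\mathbf{CD}(L)}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\st}{\mathrm{st}}

\begin{document}

\title{A dichotomy for products and Barcan extensions of non-erasing grammar logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $L$ be a modal logic axiomatized by formulas $\di{a_1}\ldots\di{a_m}p\to\di{b_1}\ldots\di{b_n}p$ with $m\geq0$ and $n\geq1$. We show that one property of words, called splitting, determines how $L$ behaves in products and under quantifiers. If $L$ splits, then $L\times\K$ and $L\times\SV$ need only the commutation and Church--Rosser axioms on top of their factors, and quantified $L$ with the Barcan formula is Kripke complete. If $L$ does not split, then every axiomatization of either product contains infinitely many non-canonical formulas, and the logic of $L$-frames with constant domains has no axiomatization in finitely many individual variables. The logics of density and of weak density do not split. The logic of transitive dense frames does.
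\end{abstract}

\section*{Introduction}

Grammar logics~\cite{FP} are given by axioms $\di{a_1}\ldots\di{a_m}p\to\di{b_1}\ldots\di{b_n}p$. An axiom with $n=1$ only adds edges between existing worlds, whereas an axiom with $n\geq2$ asks for worlds in between. The basic examples of the second kind are the logic of density $\Kde$, given by $\lozenge p\to\lozenge\lozenge p$, and the logic of weak density $\Kdeab$, given by $\di{a}p\to\di{a}\di{b}p$. Balbiani and Gasquet~\cite{BG} study their complexity. For later work on the complexity and the finite model property of unimodal grammar logics, see~\cite{Gasquet,Jiewertz,Knudstorp}.

We ask what happens when a grammar logic $L$ receives a second dimension, either from a product with another logic $L'$ or from quantifiers over a constant domain. Each case has an obvious candidate axiomatization: the commutator $[L,L']$ and the Barcan extension $\QL$. Gabbay and Shehtman~\cite{GS} proved that the commutator is complete for logics given by Horn conditions and variable-free axioms. Tanaka and Ono~\cite{TO} proved that the Barcan extension is complete for logics with universal frame conditions. Density falls under neither theorem. Several particular failures are known. Quantified $\mathbf{S4.2}$ with the Barcan formula is incomplete~\cite{Cresswell,SS}. The products $\mathbf{K4.3}\times\K$ and $\mathbf{Diff}\times\mathbf{Diff}$ are not finitely axiomatizable, although the latter has a canonical axiomatization~\cite{HKKM,KM}. In dimension three, $\SV^3$ needs infinitely many non-canonical axioms~\cite{BH}. Shehtman~\cite{Shehtman} proved completeness theorems for quantified logics of density, but over expanding domains.

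We settle the question for all non-erasing grammar logics, that is, those with $n\geq1$ in every axiom. Section~\ref{s:split} defines \emph{splitting}. Section~\ref{s:pos} shows that for splitting $L$ the Barcan extension is complete, and so is the commutator with $\SV$ or with another splitting logic. Sections~\ref{s:base}--\ref{s:quant} treat every other $L$. Each logic between $L\times\K$ and $L\times\SV$ then needs infinitely many non-canonical axioms, and the constant domain logic needs infinitely many individual variables. Section~\ref{s:main} states the resulting dichotomy. The negative half applies already to $\Kde\times\K$. We know of no earlier product of two unimodal Sahlqvist logics shown to have no canonical axiomatization.

Several ideas are borrowed. Our frames generalize the subdivision of an edge by a reflexive midpoint, used in the hardness proof of~\cite{BG}. The plan of the non-canonicity argument is due to Hodkinson and Venema~\cite{HV}, and Kikot~\cite{Kikot} used it for a dichotomy of similar form about another family of logics. In place of their random graphs we use a measure and a transfinite diagonalization, the latter in the spirit of~\cite{Goldblatt}. Permutation arguments in quantified modal logic go back at least to Fine~\cite{Fine}. Section~\ref{s:pos} builds on Kripke's descriptions of tableaux~\cite{Kripke} and on the grid construction of~\cite{GKWZ,GS}.

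\paragraph{Syntax}
Fix a finite alphabet $\Sigma$. Formulas are built from countably many atoms with the Boolean connectives and a diamond $\di{a}$ for each $a\in\Sigma$. For a word $w=a_1\ldots a_m$, we put $\di{w}\phi=\di{a_1}\ldots\di{a_m}\phi$ and $[w]\phi=\neg\di{w}\neg\phi$. The empty word is $\varepsilon$. We write $|w|$ for the length of $w$ and $|\phi|$ for the number of subformulas of $\phi$.

\paragraph{Semantics}
A \emph{frame} is a nonempty set with a binary relation $R_a$ for each letter $a$. An \emph{edge} is a triple $(z,a,z')$ with $zR_az'$. A \emph{$w$-path} is a sequence of consecutive edges whose letters spell $w$, and $R_w$ relates the ends of $w$-paths. In particular, $R_\varepsilon$ is equality. Models and validity are as in~\cite{BdRV}. A formula is \emph{true in a model} if it holds at all of its points.

\paragraph{Axiomatization}
All logics are normal. An \emph{axiomatization} of a logic is a set of formulas that generates it. A formula is \emph{canonical} if it is valid in the canonical frame of the least logic containing it. Sahlqvist formulas are canonical.

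A \emph{non-erasing grammar logic}, from now on simply a \emph{grammar logic}, is given by a possibly infinite set of \emph{productions} $(\ell,r)$, where $\ell,r$ are words and $r\neq\varepsilon$. Its axioms are the Sahlqvist formulas $\di{\ell}p\to\di{r}p$, so its frames are those with $R_\ell\subseteq R_r$ for every production. Given such a logic $L$, we put
\[
u\sub v\quad\text{iff}\quad\di{u}p\to\di{v}p\in L\quad\text{iff}\quad R_u\subseteq R_v\text{ in all $L$-frames.}
\]
This preorder is compatible with concatenation. We write $u\equiv v$ if $u\sub v\sub u$. Two points with universal relations form an $L$-frame, so $u\sub\varepsilon$ only if $u=\varepsilon$.

\paragraph{Products}
The product of two frames over disjoint alphabets has the Cartesian product as its domain. Each relation acts on its own coordinate and fixes the other. The logic $L\times L'$ consists of the formulas valid in all products of an $L$-frame and an $L'$-frame. It contains the \emph{commutator} $[L,L']$, which is generated by $L$, $L'$ and the commutation and Church--Rosser axioms
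\[
\di{a}\di{b}p\leftrightarrow\di{b}\di{a}p,\qquad\di{a}[b]p\to[b]\di{a}p,
\]
for all letters $a$ of $L$ and $b$ of $L'$. In products with a unimodal $L'$, the symbols $\square$ and $\lozenge$ refer to $L'$.

\paragraph{Quantifiers}
The quantified language has predicate letters of all arities, and no equality or function symbols. A \emph{quantified logic} contains classical predicate logic and the minimal normal logic, and is closed under modus ponens, necessitation, generalization and substitution of formulas for predicate letters. The least one containing $L$ and the Barcan formulas $\di{a}\exists xP(x)\to\exists x\di{a}P(x)$ is $\QL$. Let $\CD$ be the set of formulas true in all constant domain models on $L$-frames. A rooted Kripke frame with expanding domains validates $\QL$ exactly when it is an $L$-frame and its domain is constant. Thus $\QL\subseteq\CD$, and Kripke completeness of $\QL$ means equality.

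\section{Splitting}\label{s:split}

A \emph{refinement} of a word $u$ is obtained by replacing each occurrence of a letter $a$ in $u$ by some word equivalent to $a$.

\begin{definition}
A grammar logic \emph{splits} if, whenever $u\sub vv'$, the word $u$ has a refinement $ww'$ with $w\sub v$ and $w'\sub v'$.
\end{definition}

A refinement of $u$ is equivalent to $u$, and its own refinements are refinements of $u$. By induction on $n\geq1$, a splitting logic therefore satisfies:
\begin{equation}\label{iterated}
\text{if $u\sub b_1\ldots b_n$, then $u$ has a refinement $w_1\ldots w_n$ with $w_i\sub b_i$ for all $i$.}
\end{equation}

\begin{proposition}\label{p:examples}
Let $L$ be a grammar logic.
\begin{enumerate}
\item If $|r|=1$ for all productions $(\ell,r)$, then $L$ splits.
\item Suppose $1\leq|\ell|\leq|r|$ for all productions. Then $L$ splits if and only if it is axiomatizable by formulas $\di{a}p\to\di{b}p$ with $a,b\in\Sigma$. It does not split if $|\ell|<|r|$ for some production.
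\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $u=a_1\ldots a_k\sub vv'$. On $\{0,\ldots,k\}$, put $iR_aj$ if $i\leq j$ and $a_{i+1}\ldots a_j\sub a$. Then $iR_wj$ implies $a_{i+1}\ldots a_j\sub w$, so this is an $L$-frame. Since $0R_uk$, some $j$ satisfies $0R_vjR_{v'}k$. Cut $u$ after $j$ letters.

(2) A point without edges is an $L$-frame, so $\varepsilon\sub w$ only if $w=\varepsilon$. The natural numbers, with $iR_aj$ iff $j\leq i+1$, also form an $L$-frame, so $u\sub v$ implies $|u|\leq|v|$. Hence every word below a letter is a letter. If $L$ splits, then~(\ref{iterated}) shows that each production has the form $(a_1\ldots a_n,b_1\ldots b_n)$ with $a_i\sub b_i$ for all $i$. These inequalities axiomatize $L$. The converse follows from item~1.
\qed\end{proof}

\begin{proposition}\label{p:unimodal}
A unimodal grammar logic splits if and only if it is axiomatizable by formulas $\lozenge^mp\to\lozenge p$ with $m\geq0$, or equals $\K+\lozenge p\leftrightarrow\lozenge^{d+1}p$ for some $d\geq1$.
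\end{proposition}

\begin{proof}
Let $\Sigma=\{a\}$ and suppose $L$ splits. If $a$ is equivalent only to itself, then~(\ref{iterated}) gives an axiomatization of the first kind. Otherwise let $d\geq1$ be least with $a\equiv a^{d+1}$. Positive powers of $a$ are then equivalent whenever their exponents agree modulo $d$.

If $\varepsilon\sub a^n$ for some $n\geq1$, then $\varepsilon\sub a$ by~(\ref{iterated}), and $aa\sub a^{d+1}\sub a$. Since every production holds in $\mathbf{S4}$, we get $L=\mathbf{S4}$, which is of the first kind. If there is no such $n$, consider a production $(a^m,a^n)$. Here $m,n\geq1$. Let $e$ be the residue of $n-m$ modulo $d$. Multiplying both sides by a suitable power of $a$ gives $a\sub a^{1+e}$. Hence $a\sub a^{1+e}\sub\ldots\sub a^{1+de}\equiv a$, and $e=0$ by minimality of $d$. So $L$ is of the second kind.

Conversely, logics of the first kind split by Proposition~\ref{p:examples}. Let $L$ be of the second kind and $a^m\sub a^na^{n'}$. We may assume $n,n'\geq1$. A point without edges and the cycle of length $d$ are $L$-frames, so $m\geq1$ and $d$ divides $n+n'-m$. Refine $a^m$ to $a^{m+nd}$ and cut after $n$ letters.
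\qed\end{proof}

\section{Splitting logics have the expected axiomatizations}\label{s:pos}

Throughout this section, $L$ is a splitting grammar logic.

An \emph{$L$-tree} is a countable poset $T$ with a least element, in which the elements below any given one form a chain. It comes with words $\lambda(t,t')$ for $t\leq t'$, such that $\lambda(t,t)=\varepsilon$ and $\lambda(t,t'')\equiv\lambda(t,t')\lambda(t',t'')$ for $t\leq t'\leq t''$. It is \emph{full} if, whenever $\lambda(t,t'')\sub vv'$, some $t'$ with $t\leq t'\leq t''$ satisfies $\lambda(t,t')\sub v$ and $\lambda(t',t'')\sub v'$. The \emph{frame of $T$} has $tR_at'$ iff $t\leq t'$ and $\lambda(t,t')\sub a$.

\begin{lemma}\label{l:full}
The frame of a full $L$-tree is an $L$-frame.
\end{lemma}

\begin{proof}
For every word $w$, if $tR_wt'$ then $t\leq t'$ and $\lambda(t,t')\sub w$. For $w\neq\varepsilon$ the converse follows from fullness, by induction on $|w|$. So $R_\ell\subseteq R_r$ for every production.
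\qed\end{proof}

Full trees arise as limits. Consider a finite tree whose edges carry letters. A \emph{request} consists of a possibly empty path and two words $v,v'$ such that the label of the path is $\sub vv'$. Since $L$ splits, we can \emph{serve} it: we subdivide the edges of the path according to a suitable refinement of its label. This changes the labels of paths between old nodes only up to $\equiv$.

Take a sequence of finite trees obtained by serving requests and adding leaves, in which every request is eventually served. Its union is a full $L$-tree, with $\lambda(t,t')$ read off at the first stage containing $t$ and $t'$.

\begin{proposition}\label{p:barcan}
If $L$ splits, then $\QL=\CD$.
\end{proposition}

\begin{proof}
Let $\phi$ be a sentence consistent with $\QL$, and let $D$ be a countably infinite set of new variables. A \emph{condition} is a finite tree with letters on its edges and a finite set $\Phi_t$ of formulas at each node $t$, with all free variables in $D$. Let $\delta_t$ be the conjunction of $\Phi_t$ and of the formulas $\di{a}\delta_{t'}$ for all edges $(t,a,t')$. We require the formula $\delta$ at the root to be consistent. A single node carrying $\phi$ is a condition. Each of the following steps turns a condition into a condition.
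\begin{itemize}
\item Given $t$ and $\psi$, add a suitable one of $\psi,\neg\psi$ to $\Phi_t$. One choice works because diamonds distribute over disjunction.
\item If $\exists x\psi(x)\in\Phi_t$, add $\psi(d)$ for a fresh $d\in D$. By the Barcan formulas, the old root formula implies the new one with $d$ existentially quantified.
\item If $\di{a}\psi\in\Phi_t$, add an $a$-edge from $t$ to a new leaf carrying $\psi$.
\item Serve a request, with empty sets at the new nodes. The root formula is replaced by an equivalent one.
\end{itemize}
Perform all such tasks in a fair order. The limit is a full $L$-tree, and each $\Phi_t$ becomes a maximal consistent set with witnesses in $D$. If $\di{a}\psi\in\Phi_t$, then $\psi\in\Phi_{t'}$ for some $R_a$-successor $t'$ of $t$.

Conversely, let $tR_at'$ and $\psi\in\Phi_{t'}$. At all sufficiently late stages, $\delta_t$ implies $\di{\lambda(t,t')}\psi$, and hence $\di{a}\psi$. If $\neg\di{a}\psi$ were in $\Phi_t$, then $\delta_t$ and the root formula would become inconsistent. So $\di{a}\psi\in\Phi_t$.

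Now interpret atomic formulas over the domain $D$ by membership in $\Phi_t$. By induction, truth at $t$ coincides with membership in $\Phi_t$. Thus $\phi$ holds at the root, and Lemma~\ref{l:full} applies.
\qed\end{proof}

In a product, an edge cannot in general be subdivided in all rows at once. We therefore subdivide each new edge completely in one row, and only then fill in the other rows.

\begin{lemma}\label{l:graft}
Identifying the root of a full $L$-tree with a node $t_0$ of another full $L$-tree gives a full $L$-tree.
\end{lemma}

\begin{proof}
The new comparable pairs are $t<t_0<t''$, and we put $\lambda(t,t'')=\lambda(t,t_0)\lambda(t_0,t'')$. Suppose this word is $\sub vv'$, and apply splitting. If the cut falls in the refinement of the first factor, then $\lambda(t,t_0)\equiv xy$ with $x\sub v$ and $y\lambda(t_0,t'')\sub v'$. Fullness gives $t'$ between $t$ and $t_0$ with $\lambda(t,t')\sub x$ and $\lambda(t',t_0)\sub y$, as required. The other case is symmetric.
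\qed\end{proof}

\begin{proposition}\label{p:matching}
If $L$ splits and $L'$ is $\SV$ or a splitting grammar logic, then $L\times L'=[L,L']$.
\end{proposition}

\begin{proof}
First let $L'$ be a splitting grammar logic, and let $W$ be the canonical frame of $[L,L']$. It validates $[L,L']$, whose axioms are Sahlqvist. Commutation and the Church--Rosser property extend from letters to words by induction. In the Stone topology $W$ is compact Hausdorff and each $R_a$ is closed. Hence each $R_w$ is closed.

A \emph{grid} consists of a full $L$-tree $T$, a full $L'$-tree $T'$ and a map $h\colon T\times T'\to W$ such that
\[
h(t,s)\,R_{\lambda(t,t')}\,h(t',s)\quad\text{and}\quad h(t,s)\,R_{\lambda(s,s')}\,h(t,s')
\]
for all $t\leq t'$ and $s\leq s'$. One-point trees are full, by splitting for $u=\varepsilon$. So every point of $W$ gives a grid.

We claim that if $h(t_0,s_0)R_aw$ with $a\in\Sigma$, then the grid extends to one with a node $t_1$ such that $t_0R_at_1$ and $h(t_1,s_0)=w$. Start from a new edge $(t_0,a,t_1)$ and put $h(t_1,s_0)=w$. Serve all requests on this edge and on its subdivisions. Equivalent words denote the same relation on $W$, so $h(\cdot,s_0)$ extends to the new nodes at each step. The limit is a full $L$-tree $C$ which is a chain. We attach it at $t_0$ by Lemma~\ref{l:graft}.

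It remains to extend $h$ from $(\{t_0\}\times T')\cup(C\times\{s_0\})$ to $C\times T'$. All requirements are closed conditions in the compact space $W^{C\times T'}$. So it suffices to treat a finite chain $t_0=c_0<\ldots<c_m$ and a finite subset of $T'$ containing $s_0$ and the root. This subset is a finite tree, and only the requirements between adjacent nodes need checking. We fill in the rows in order of distance from $s_0$, each by induction on $i$. Let $s<s'$ be adjacent. If row $s$ is known, the Church--Rosser property gives $h(c_{i+1},s')$ from $h(c_i,s')$. If row $s'$ is known, commutation gives $h(c_{i+1},s)$ from $h(c_i,s)$. This proves the claim. The symmetric claim holds for letters of $L'$.

Now start from a point containing a given consistent formula. Apply the two claims $\omega$ times, so that every diamond formula in every $h(t,s)$ receives a witness. The union is a grid. Make an atom true at $(t,s)$ when it belongs to $h(t,s)$. By induction, truth at $(t,s)$ in the product of the two frames coincides with membership in $h(t,s)$. By Lemma~\ref{l:full}, these are an $L$-frame and an $L'$-frame.

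For $L'=\SV$, run the same construction in the canonical frame of $[L,\SV]$ with $\K$-trees $T'$, and finally give $T'$ the universal relation. For fixed $t$, all points $h(t,s)$ lie in one equivalence class of $W$, so the last induction is unaffected.
\qed\end{proof}

\section{Bases}\label{s:base}

In Sections~\ref{s:base}--\ref{s:quant}, $L$ is a grammar logic that does not split. We fix words $u=a_1\ldots a_k$, $v$ and $v'$ witnessing this, where $k\geq0$.

A \emph{base} is a frame with distinguished nodes $s_0,\ldots,s_k$, in which some edges are called \emph{rigid} and each node is called either \emph{plain} or \emph{loaded}, subject to the following conditions.
\begin{description}
\item[(B1)] Both ends of a rigid edge are plain.
\item[(B2)] The nodes $s_i$ are plain, and each $(s_{i-1},a_i,s_i)$ is a rigid edge.
\item[(B3)] If $s_0R_vzR_{v'}s_k$, then $z$ is loaded.
\item[(B4)] For every production $(\ell,r)$ and every $\ell$-path there is an $r$-path with the same ends and the following property: if it has a rigid edge or a plain inner node, then all edges of the $\ell$-path are rigid and all its nodes are plain.
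\end{description}
For $\Kde$ and $u=v=v'=a$, one obtains a base by adding a loaded reflexive midpoint to a rigid edge from $s_0$ to $s_1$. This is the subdivision used in~\cite{BG}.

\begin{lemma}\label{l:base}
There exists a base.
\end{lemma}

\begin{proof}
Write $u_{i,j}=a_{i+1}\ldots a_j$. The nodes are the tuples $(i,x,y,j)$ such that $0\leq i\leq j\leq k$ and $x,y$ are words with $u_{i,j}\sub xy$. One may think of such a node as reached from $s_i$ by $x$ and reaching $s_j$ by $y$. Put $s_i=(i,\varepsilon,\varepsilon,i)$. For $z=(i,x,y,j)$, $z'=(i',x',y',j')$ and a word $w$, write $z\leadsto_wz'$ if
\[
i\leq i',\qquad j\leq j',\qquad u_{i,i'}\,x'\sub xw,\qquad y\,u_{j,j'}\sub wy'.
\]
Let $R_a$ be $\leadsto_a$. The four conditions compose, so $zR_wz'$ implies $z\leadsto_wz'$. They also persist when $w$ is replaced by a $\sub$-larger word.

Conversely, let $z\leadsto_wz'$ and $w\neq\varepsilon$. For each factorization $w=w_1w_2$ into nonempty words, $(i,xw_1,w_2y',j')$ is a node, since $u_{i,j'}\sub xy\,u_{j,j'}\sub xwy'$. By the definition of the relations $R_a$, these are the inner nodes of a $w$-path from $z$ to $z'$. We call it the \emph{standard} path.

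Call $(z,w,z')$ \emph{tight} if there is an $m$ with $0\leq m<k$, $m\leq i$ and $j'\leq m+1$ such that
\[
u_{m,i}\,x\,w\,y'\,u_{j',m+1}\sub a_{m+1}.
\]
An edge is rigid if it is tight. A node $z$ is plain if $(z,\varepsilon,z)$ is tight or $z=s_0$. The second option matters only when $k=0$. Condition (B2) is immediate.

Tightness passes to subpaths in the following sense. Suppose $(z,w,z')$ is tight, $zR_{w_1}z_1R_{w_2}z_2R_{w_3}z'$ and $w_1w_2w_3\sub w$. Write $z_1=(i_1,x_1,y_1,j_1)$ and $z_2=(i_2,x_2,y_2,j_2)$. Then $m\leq i_1$, $j_2\leq m+1$ and
\[
u_{m,i_1}\,x_1\,w_2\,y_2\,u_{j_2,m+1}\sub u_{m,i}\,x\,w_1w_2w_3\,y'\,u_{j',m+1}\sub a_{m+1}.
\]
So $(z_1,w_2,z_2)$ is tight. This gives (B1).

For (B4), an $\ell$-path from $z$ to $z'$ gives $z\leadsto_rz'$, and we take the standard $r$-path. None of its inner nodes is $s_0$. The tightness condition for any of its edges or inner nodes is literally that for $(z,r,z')$. If this condition holds, it passes to all edges and nodes of the $\ell$-path.

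For (B3), let $s_0R_vzR_{v'}s_k$. Then $u_{0,i}\,x\sub v$ and $y\,u_{j,k}\sub v'$. Suppose $z$ is plain. If $k=0$, then $z=s_0$, so $\varepsilon\sub v$ and $\varepsilon\sub v'$, contrary to the choice of $u,v,v'$. If $k\geq1$, then for some $m$,
\[
a_{m+1}=u_{m,i}\,u_{i,j}\,u_{j,m+1}\sub u_{m,i}\,xy\,u_{j,m+1}\sub a_{m+1}.
\]
Hence $(u_{0,i}\,x)(y\,u_{j,k})$ is a refinement of $u$, again a contradiction.
\qed\end{proof}

\section{Without splitting, products have no canonical axiomatization}\label{s:prod}

Take atoms $q_0,\ldots,q_k$ and put
\[
\di{u}^q\psi=q_0\wedge\di{a_1}(q_1\wedge\ldots\di{a_k}(q_k\wedge\psi)\ldots),
\]
which is $q_0\wedge\psi$ when $k=0$. Let $\alpha$ be $\di{u}^q\top$ with each $q_i$ replaced by $\square q_i$. For $n\geq1$, take further atoms $e_j,p_j$ with $1\leq j\leq n$, and let $\theta_n=\neg(\alpha\wedge\beta_n\wedge\gamma_n)$, where
\begin{align*}
\beta_n&=\square\bigwedge_{j}\bigl(\di{v}e_j\to\neg\di{u}^qp_j\bigr),\\
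\gamma_n&=[v]\Bigl(\di{v'}\square q_k\to\lozenge\bigvee_{j}(e_j\wedge[v']p_j)\Bigr).
\end{align*}

\begin{lemma}\label{l:theta}
For all $n\geq1$, $\theta_n\in L\times\K$.
\end{lemma}

\begin{proof}
Suppose $\alpha\wedge\beta_n\wedge\gamma_n$ holds at $(f_0,d_0)$ in a product whose first factor is an $L$-frame. By $\alpha$, there is a $u$-path $f_0,\ldots,f_k$ with $(f_i,d_0)\models\square q_i$ for all $i$. Since $u\sub vv'$, some $f$ satisfies $f_0R_vfR_{v'}f_k$. By $\gamma_n$, we have $(f,d)\models e_j\wedge[v']p_j$ for some $j$ and some successor $d$ of $d_0$. Then $(f_0,d)\models\di{v}e_j\wedge\di{u}^qp_j$, contrary to $\beta_n$.
\qed\end{proof}

A \emph{scale} $S=(\Omega,N,\HH)$ has a nonempty set $\Omega$ of \emph{columns} and an integer $N\geq1$. Its \emph{levels} are the pairs $\xi=(c,h)\in\Omega\times\{0,\ldots,2N\}$. We put $(c,h)\leq(c',h')$ if $c=c'$ and $h\leq h'$. A level is even or odd according to $h$, and $\xi\pm1$ means $(c,h\pm1)$. Finally, $\HH$ is a nonempty family of sets of odd levels, closed under binary unions.

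A base $B$ and a scale $S$ determine a frame $F(B,S)$ for the language of $L\times\K$.
\begin{itemize}
\item Its points are the triples $(z,H,\xi)$, where $H=\emptyset$ if the node $z$ is plain, $H\in\HH$ if $z$ is loaded, and the level $\xi$ is even or belongs to $H$.
\item The points with given $z$ and $H$ form a \emph{cluster over $z$}. The relation for $\square$ is membership in the same cluster.
\item $(z,H,\xi)R_a(z',H',\xi')$ iff $zR_az'$ and $\xi\leq\xi'$, with $\xi=\xi'$ if $(z,a,z')$ is rigid.
\end{itemize}

\begin{lemma}\label{l:refute}
Let $E_1,\ldots,E_n$ be antichains of odd levels whose union meets every member of $\HH$. Make $q_i$ true at the points over $s_i$, $e_j$ true at the points with level in $E_j$, and $p_j$ true at the points whose level is at least some member of $E_j$. This valuation refutes $\theta_n$ in $F(B,S)$.
\end{lemma}

\begin{proof}
Take a point over $s_0$. It satisfies $\alpha$ by (B2). Suppose a point of its cluster, with level $\xi$, satisfies $\di{v}e_j\wedge\di{u}^qp_j$. Levels never decrease along edges, and they are constant along the rigid path $s_0,\ldots,s_k$. So $\eta\leq\xi\leq\eta'$ for some $\eta,\eta'\in E_j$. Then $\eta=\xi=\eta'$, which is impossible as $\xi$ is even. Hence $\beta_n$ holds.

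By (B3), an $R_v$-successor satisfying $\di{v'}\square q_k$ lies over a loaded node. Its cluster therefore has a point with level in some $E_j$, and this point satisfies $e_j\wedge[v']p_j$. Hence $\gamma_n$ holds.
\qed\end{proof}

A short formula, however, notices only a few odd levels in each column. Fix a model on $F(B,S)$ and a loaded node $z$. Let $U(z,\di{a}\psi)$ be the set of levels $\xi$ such that $\xi\leq\xi'$ for some point $(z',H',\xi')\models\psi$ with $zR_az'$. By (B1),
\[
(z,H,\xi)\models\di{a}\psi\quad\text{iff}\quad\xi\in U(z,\di{a}\psi).
\]
An odd level $\xi$ is \emph{critical for $z$ and $\phi$} if $\phi$ has a subformula $\di{a}\psi$, with $a\in\Sigma$, such that $U(z,\di{a}\psi)$ contains $\xi-1$ but not $\xi$. The sets $U(z,\di{a}\psi)$ are downward closed. Thus each column has at most $|\phi|$ levels critical for $z$ and $\phi$.

\begin{lemma}[Representation]\label{l:rep}
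Let $\phi\in L\times\SV$ and let $M$ be a model on $F(B,S)$. Suppose that for every loaded $z$, some $H_z\in\HH$ contains no level critical for $z$ and $\phi$. Then $\phi$ is true in $M$.
\end{lemma}

\begin{proof}
A \emph{placement} of the cluster given by $z$ and $H$ is a map $\mu$ from its points to levels, of one of two kinds. The \emph{exact} placement sends each point to its level. If $z$ is loaded and $H=K\cup H_z$ with $K\in\HH\cup\{\emptyset\}$, we also allow the map that sends the point at level $\xi$ to $\xi-1$ when $\xi\in H\setminus K$, and to $\xi$ otherwise.

The range of a placement consists of all even levels and of an \emph{odd part}, which belongs to $\HH\cup\{\emptyset\}$. Over a plain node the odd part is empty. Over a loaded node every member of $\HH\cup\{\emptyset\}$ is the odd part of a placement of some cluster. Each level has at most two preimages.

Fix an infinite set $D$ at least as large as the set of levels. A \emph{world} is a triple $f=(C,\mu,g)$, where $C$ is a cluster, $\mu$ is a placement of $C$, and $g\colon D\to C$ takes every value infinitely often. Write $z_f$ for the node of $C$ and $\hat f$ for $\mu\circ g$. Put $fR_af'$ if $z_fR_az_{f'}$ and $\hat f\leq\hat f'$ pointwise, with equality if $(z_f,a,z_{f'})$ is rigid.

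\smallskip
\emph{The worlds form an $L$-frame.} Take a production $(\ell,r)$ and an $\ell$-path of worlds from $f$ to $f'$. Then $\hat f\leq\hat f'$, with equality if all underlying edges are rigid. Apply (B4) to the underlying path in $B$. Over each inner node of the resulting $r$-path, choose a cluster and a placement $\mu'$ with the same range as $\hat f$. This is possible because, if that node is plain, then so is $z_f$.

Since $\hat f$ takes each of its values infinitely often, we can choose a map $g'$ onto the new cluster, with infinite fibres, such that $\mu'\circ g'=\hat f$. The worlds so obtained are the inner nodes of an $r$-path from $f$ to $f'$. Indeed, levels change only at the last edge, and if that edge is rigid then $\hat f=\hat f'$ by (B4).

\smallskip
\emph{Truth is preserved.} Multiply the frame of worlds by $(D,D\times D)$. For $f=(C,\mu,g)$, give $(f,d)$ the atoms true at $g(d)$ in $M$. We show by induction that $(f,d)$ and $g(d)$ agree on all subformulas of $\phi$. The Boolean cases are trivial, and the case of $\lozenge$ holds because $g$ is onto $C$. Consider $\di{a}\psi$ with $a\in\Sigma$.

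Suppose $g(d)R_aw$ and $w\models\psi$. Give the cluster $C'$ of $w$ its exact placement, and put $g'(d)=w$. Send each $d'\neq d$ with $\hat f(d')$ odd to the point of $C'$ at level $\hat f(d')+1$. For each even $\xi$, infinitely many $d'\neq d$ have $\hat f(d')=\xi$. Distribute them between the point of $C'$ at level $\xi$ and the one at level $\xi+1$, if it exists, giving infinitely many to each. This defines a world $f'$ with $\hat f\leq\hat f'$, as placements never raise levels. If the underlying edge is rigid, both nodes are plain and $\hat f=\hat f'$. Thus $fR_af'$, and $(f',d)\models\psi$ by induction.

Conversely, suppose $fR_af'$ and $(f',d)\models\psi$, where $f'=(C',\mu',g')$. By induction $g'(d)\models\psi$. The level of $g'(d)$ is at least $\hat f(d)$, and equal to it if the underlying edge is rigid. So if $g(d)$ has level $\hat f(d)$, then $g(d)R_ag'(d)$. Otherwise $z_f$ is loaded and $g(d)$ has level $\xi=\hat f(d)+1\in H_{z_f}$. Here $\xi-1\in U(z_f,\di{a}\psi)$ and $\xi$ is not critical, so $\xi\in U(z_f,\di{a}\psi)$. In both cases $g(d)\models\di{a}\psi$.

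\smallskip
Now $\phi$ is true in the product, and every point of $M$ has the form $g(d)$ for some world. Hence $\phi$ is true in $M$.
\qed\end{proof}

\begin{proposition}\label{p:canon}
If $L$ does not split and $\Lambda$ is a logic with $L\times\K\subseteq\Lambda\subseteq L\times\SV$, then every axiomatization of $\Lambda$ contains infinitely many non-canonical formulas.
\end{proposition}

\begin{proof}
Suppose some axiomatization has only finitely many. Let $\phi_0$ be their conjunction and $n=|\phi_0|+1$. By Lemma~\ref{l:theta}, $\theta_{n+1}$ is derivable from $\phi_0$ and a finite set $\Delta$ of canonical axioms. Choose $N\geq n$ with $N>|\phi|$ for all $\phi\in\Delta$. We shall build a frame that validates $\phi_0$ and $\Delta$ but refutes $\theta_{n+1}$.

Let $\Omega$ be the Cantor space $2^\omega$ with its usual probability measure. Let $\HH$ consist of all sets of odd levels that
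\begin{description}
\item[(i)] contain a level $(c,h)$ with $h<2n$, or
\item[(ii)] include a set $X\times\{h\}$ with $X$ clopen of measure at least $1/N$.
\end{description}
Let $S=(\Omega,N,\HH)$ and let $B$ be a base. Define a model $M$ on $F(B,S)$ as follows. The atom $q_i$ holds at the points over $s_i$. For each clopen $X$ and each $h$, a further atom holds at the points with level in $X\times\{h\}$. All other atoms are false.

\smallskip
\emph{Step 1: all substitution instances of members of $\Delta$ are true in $M$.} Let $\phi\in\Delta$ and let $\sigma$ be a substitution. Let $M'$ be the model on the same frame in which each atom $p$ has the extension of $\sigma(p)$ in $M$. Adding a fixed sequence to all columns, modulo $2$, preserves $\HH$ and induces an automorphism of $F(B,S)$. For sufficiently large $d$, the automorphisms given by sequences beginning with $d$ zeros preserve all atoms of $\sigma(\phi)$ in $M$.

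Fix a loaded $z$. For odd $h$, let $X_h$ be the set of columns $c$ such that $(c,h)$ is not critical for $z$ and $\phi$ in $M'$. By the symmetry just noted, membership in $X_h$ depends only on the first $d$ bits, so $X_h$ is clopen. These $N$ sets cover $\Omega$, since $|\phi|<N$. One of them has measure at least $1/N$, and we take $H_z=X_h\times\{h\}$. By Lemma~\ref{l:rep}, $\phi$ is true in $M'$, that is, $\sigma(\phi)$ is true in $M$.

\smallskip
\emph{Step 2: a frame $G$ validating $\Delta$ and $\phi_0$.} Regard $B$, $S$ and $M$ as one structure in a countable language, with sorts for nodes, columns, members of $\HH$ and points, and with predicates for the clopen sets. Take its ultrapower along a non-principal ultrafilter on $\omega$. By \L o\'s's theorem we obtain a base $B^*$, a scale $S^*=(\Omega^*,N,\HH^*)$ and a model $M^*$ on $F(B^*,S^*)$. Here each member of $\HH^*$ is identified with the set of levels it contains. The ultrapower is $\aleph_1$-saturated~\cite[Theorem~6.1.1]{CK}.

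Send each point of $M^*$ to its modal theory. By saturation, this is a bounded morphism onto a generated subframe $G$ of the canonical frame of the minimal logic (see~\cite[Chapters~2--3]{BdRV}). By Step~1, each point of $G$ contains the logic generated by $\Delta$. So, for each $\phi\in\Delta$, the frame $G$ is a generated subframe of the canonical frame of the logic generated by $\phi$. Hence $G$ validates $\Delta$.

Next take any model on $F(B^*,S^*)$, any loaded $z$ and any $c\in\Omega^*$. Among the $n$ odd levels $(c,h)$ with $h<2n$, one is not critical for $z$ and $\phi_0$. Its singleton belongs to $\HH^*$ by~(i). By Lemma~\ref{l:rep}, $F(B^*,S^*)$ validates $\phi_0$. So does its bounded morphic image $G$.

\smallskip
\emph{Step 3: $G$ refutes $\theta_{n+1}$.} There is a map $\chi\colon\Omega\to\{1,3,\ldots,2N-1\}$ that takes every value on every closed set of positive measure. This is Bernstein's construction: there are $2^{\aleph_0}$ such sets, each of size $2^{\aleph_0}$, so a transfinite recursion can reserve $N$ fresh points in each.

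For $c\in\Omega^*$, let $\st(c)\in\Omega$ be the limit of a representing sequence along the ultrafilter. Consider the antichains
\[
E_j=\Omega^*\times\{2j-1\}\quad(1\leq j\leq n),\qquad E_{n+1}=\{(c,\chi(\st(c))):c\in\Omega^*\}.
\]
We check that their union meets every $H\in\HH^*$. If almost all components of $H$ satisfy~(i), then $H$ meets some $E_j$ with $j\leq n$. Otherwise $H\supseteq X\times\{h\}$, where $X$ is the ultraproduct of clopen sets $X_i$ of measure at least $1/N$. Let $Y_d$ be the union of the cylinders of length $d$ that meet almost all $X_i$. There are finitely many cylinders of length $d$, so almost all $X_i$ are included in $Y_d$. The sets $Y_d$ decrease, and hence $Y=\bigcap_dY_d$ is closed of measure at least $1/N$. Choose $y\in Y$ with $\chi(y)=h$. By saturation, $y=\st(c)$ for some $c\in X$. Then $(c,h)\in H\cap E_{n+1}$.

Thus the valuation of Lemma~\ref{l:refute} refutes $\theta_{n+1}$ in $F(B^*,S^*)$. Its value at a point $(z,H,(c,h))$ depends only on $h$, on $\st(c)$ and on which of the $s_i$ equal $z$. These data are determined by the theory of the point in $M^*$. The valuation is therefore the inverse image of a valuation on $G$, which refutes $\theta_{n+1}$ too. This contradicts Step~2.
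\qed\end{proof}

\section{Without splitting, constant domains need infinitely many variables}\label{s:quant}

Fix $N\geq1$. Let $E,P$ be $N$-ary predicate letters and $\bar x=x_1,\ldots,x_N$. Let $\zeta_N$ be the negation of the conjunction of
\[
\di{u}^q\top,\qquad\forall\bar x\bigl(\di{v}E(\bar x)\to\neg\di{u}^qP(\bar x)\bigr),
\]
\[
[v]\bigl(\di{v'}q_k\to\exists\bar x(E(\bar x)\wedge[v']P(\bar x))\bigr).
\]
The proof of Lemma~\ref{l:theta}, with a tuple in place of $d$, shows that $\zeta_N\in\CD$.

Let $D$ be a countably infinite set, and call its $N$-element subsets \emph{blocks}. A set $\mathcal G$ of blocks is \emph{generic} if for every finite $A\subseteq D$ and every family $\mathcal X$ of $(N-1)$-element subsets of $A$, there is a $d\notin A$ such that $\mathcal X=\{e\subseteq A:e\cup\{d\}\in\mathcal G\}$. This is the extension property of the countable random hypergraph. Generic sets exist, and they remain generic when finitely many blocks are changed. By back-and-forth, every isomorphism between finite induced parts of two generic sets extends to a permutation of $D$ taking one set to the other.

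Fix a base $B$. A \emph{world} is now a pair $(z,g)$, where $z$ is a node and $g$ maps blocks to $\{0,1,2\}$. We require that $g^{-1}(2)$ be generic, that $g^{-1}(1)$ be finite, and that $g^{-1}(1)$ be empty exactly when $z$ is plain. Put $(z,g)R_a(z',g')$ if $zR_az'$ and $g\leq g'$ pointwise, with $g=g'$ if $(z,a,z')$ is rigid. Call this frame $F_N$ and give it the constant domain $D$. Permutations of $D$ act on $F_N$ by automorphisms.

A valuation is \emph{finitely supported} if the interpretation of each predicate letter, as a relation between worlds and tuples, is invariant under all permutations fixing some finite set pointwise. Let $\Lambda_N$ be the set of formulas true in $F_N$ under all finitely supported valuations. Under such a valuation, any formula with fixed parameters defines a finitely supported relation. Hence $\Lambda_N$ is closed under substitution. It is therefore a quantified logic containing the Barcan formulas.

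\begin{lemma}\label{l:zeta}
$\zeta_N\notin\Lambda_N$.
\end{lemma}

\begin{proof}
Make $q_i$ true over $s_i$. At $(z,g)$, make $E(\bar d)$ true if $\bar d$ enumerates a block of value $1$, and $P(\bar d)$ true if it enumerates a block of value at least $1$. This valuation is invariant under all permutations.

Consider a world $(s_0,g)$. The first conjunct holds by (B2). If $\di{v}E(\bar d)$ holds, then $\bar d$ enumerates a block with $g$-value at most $1$. This value is $0$ because $s_0$ is plain, and it stays $0$ along the rigid path. This gives the second conjunct. The third follows from (B3), since a world over a loaded node has a block of value $1$ and values never decrease.
\qed\end{proof}

\begin{lemma}\label{l:few}
Every $\phi\in\CD$ with fewer than $N$ individual variables, free or bound, belongs to $\Lambda_N$.
\end{lemma}

\begin{proof}
Fix a finitely supported valuation, and a finite set $A$ supporting all letters of $\phi$. Define a frame $F_N^A$ on the same worlds by imposing the conditions $g\leq g'$ and $g=g'$ only on the blocks that meet $A$.

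The frame $F_N^A$ is an $L$-frame. Given an $\ell$-path starting at $(z,g)$, take the $r$-path of $B$ provided by (B4). Over a plain inner node use $g$ itself, which is allowed because $z$ is then plain. Over a loaded inner node use $g$ with one block disjoint from $A$ given the value $1$. On the blocks meeting $A$, values can change only at the last edge. By (B4), they do not change if that edge is rigid.

So $\phi$ is true in $F_N^A$ under our valuation. It remains to show, by induction, that each subformula of $\phi$ has the same extension in $F_N^A$ and in $F_N$. Only the diamonds need an argument, and every edge of $F_N$ is an edge of $F_N^A$. So let $f=(z,g)$ have the $a$-successor $f'=(z',g')$ in $F_N^A$, and let $f'\models\psi[\bar d]$, where $\bar d$ has fewer than $N$ entries. Let $A'$ be $A$ together with these entries. Every block inside $A'$ meets $A$. It suffices to find a permutation $\pi$ fixing $A'$ pointwise such that $fR_a\pi f'$ in $F_N$. Then $\pi f'\models\psi[\bar d]$ in $F_N$, by the induction hypothesis and invariance.

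If $(z,a,z')$ is rigid, then $g$ and $g'$ omit the value $1$ and agree inside $A'$. Back-and-forth extends the identity on $A'$ to a permutation taking $g'$ to $g$.

Otherwise, let $X\supseteq A'$ be finite and include all blocks of $g'$-value $1$. By genericity, and since $g^{-1}(1)$ is finite, there is an injection $\iota\colon X\to D$ fixing $A'$ pointwise such that $g$ vanishes on every block inside $\iota[X]$ that is not inside $A'$. Put $g''(\iota[e])=g'(e)$ for all blocks $e\subseteq X$. On the remaining blocks, let $g''$ be $0$ where $g$ is $0$, and $2$ elsewhere.

Then $g\leq g''$, because $g\leq g'$ inside $A'$. The set $g''^{-1}(2)$ differs finitely from $g^{-1}(2)$, so it is generic. Thus $\iota$ extends to a permutation $\pi$ taking $g'^{-1}(2)$ to $g''^{-1}(2)$. It also matches the blocks of value $1$, which lie inside $X$ and $\iota[X]$ respectively. Hence $\pi f'=(z',g'')$, which is an $a$-successor of $f$ in $F_N$.
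\qed\end{proof}

\begin{proposition}\label{p:variables}
If $L$ does not split, then $\CD$ has no axiomatization by formulas in finitely many individual variables. Moreover, the monadic sentence $\zeta_1$ belongs to $\CD$ but not to $\QL$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:few}, the members of $\CD$ with fewer than $N$ variables generate a sublogic of $\Lambda_N$. By Lemma~\ref{l:zeta}, this sublogic omits $\zeta_N$. For $N=1$, the logic $\Lambda_1$ contains the axioms of $L$ and the Barcan formulas, hence all of $\QL$.
\qed\end{proof}

\section{The dichotomy}\label{s:main}

\begin{theorem}\label{t:main}
Let $L$ be a non-erasing grammar logic, and let $L'$ be one of $\K$, $\mathbf{KT}$, $\mathbf{K4}$, $\mathbf{S4}$, $\SV$. The following are equivalent:
\begin{enumerate}
\item $L$ splits;
\item $L\times L'=[L,L']$;
\item $L\times L'$ has an axiomatization with only finitely many non-canonical formulas;
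\item $\QL$ is Kripke complete;
\item $\CD$ has an axiomatization in finitely many individual variables.
\end{enumerate}
If $L$ has finitely many productions, these conditions are also equivalent to the finite axiomatizability of $L\times L'$, and to that of $\CD$.
\end{theorem}

\begin{proof}
The logics $\K$, $\mathbf{KT}$, $\mathbf{K4}$ and $\mathbf{S4}$ split by Proposition~\ref{p:examples}. So condition~1 implies conditions~2 and~4 by Propositions~\ref{p:matching} and~\ref{p:barcan}. Condition~2 implies condition~3 because the commutator has Sahlqvist axioms. Condition~4 implies condition~5 because the Barcan formulas use one variable. Since $L\times\K\subseteq L\times L'\subseteq L\times\SV$, Propositions~\ref{p:canon} and~\ref{p:variables} show that each of conditions~3 and~5 implies condition~1. For finitely many productions, conditions~2 and~4 provide finite axiomatizations. Conversely, finite axiomatizations of $L\times L'$ and $\CD$ give conditions~3 and~5 respectively.
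\qed\end{proof}

\begin{corollary}
The conditions of Theorem~\ref{t:main} fail whenever $1\leq|\ell|\leq|r|$ for all productions and $|\ell|<|r|$ for some production. In particular, they fail for $\Kde$ and $\Kdeab$. Among unimodal non-erasing grammar logics, they hold exactly for those axiomatizable by formulas $\lozenge^mp\to\lozenge p$ and for the logics $\K+\lozenge p\leftrightarrow\lozenge^np$ with $n\geq2$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:main} with Propositions~\ref{p:examples} and~\ref{p:unimodal}.
\qed\end{proof}

\section*{Conclusion}

A non-erasing grammar logic keeps its obvious axiomatization in a second dimension exactly when the worlds demanded by its axioms can be found by subdividing existing edges into equivalent paths. When they cannot, no finite set of additional axioms restores completeness. Density is on the negative side, and adding transitivity moves it to the positive side.

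Our proofs do not cover erasing axioms $\di{u}p\to p$ or converse modalities. We also leave open whether a product $L\times\SV$, with $L$ not splitting, can ever be axiomatized using finitely many atoms.

\end{document}
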